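# A Short Convergence Proof for Inexact Alternating Direction Methods of Multipliers with Logarithmic–Quadratic Proximal Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Liao and Yuan introduced two inexact alternating direction methods of multipliers with logarithmic-quadratic proximal regularization, one with summable errors and one with relative errors and a correction step. The methods solve linearly constrained separable variational inequalities on nonnegative orthants. For continuous monotone operators, and assuming that a primal–dual solution exists, those authors proved global convergence and ergodic $O(1/t)$ rates, using separate estimates for each method. This paper gives one short, self-contained proof for both methods, with the same assumptions and the same bounds. Its central identity also raises the lower bound on the step-size factor of the second method from $1/4$ to $1/2$.

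**Keywords** Alternating direction method of multipliers · Logarithmic-quadratic proximal regularization · Inexactness criteria · Ergodic convergence rate · Monotone variational inequality

## 1 Introduction

The alternating direction method of multipliers (ADMM) [1] splits a separable, linearly constrained variational inequality into two smaller ones. On nonnegative orthants, the logarithmic-quadratic proximal (LQP) term of [2] turns these subproblems into equations with positive solutions. This combination was studied in [3, 4], and its ergodic rate in [5]. Li, Liao and Yuan [6] allowed the equations to be solved approximately, with either summable or relative errors. Their main result [6, Theorems 4.1, 4.2, 5.1 and 5.2] is that, for solvable problems with continuous monotone operators, both resulting algorithms converge and have an ergodic $O(1/t)$ rate.

Later work on the LQP term treats a generalized ADMM [7], further rates for convex minimization [8], and a multi-block scheme [9]. Without the LQP term, a very short proof of the ergodic rate is given in [10] for convex–concave problems; its inexact version assumes a bounded domain. An ADMM for convex programs with a relative error in one subproblem is analyzed in [11] through the hybrid proximal extragradient (HPE) framework of [12].

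We prove all four theorems of [6] by one argument, which uses two short lemmas and no external convergence theorem. The simplification is to compute exactly a quantity that controls both algorithms. The tools have clear precedents. This quantity is the slack in an HPE error condition [12], and unit steps and projection steps were treated together in [13]. Similar quantities appear in prediction–correction methods [14, 15]. The final limit argument is the usual quasi-Fejér one [16], and the auxiliary point and the averaging come from [5, 6, 17].

Section 2 states the problem and explains the idea, and Sect. 3 collects elementary facts. Section 4 recalls the algorithms and proves their convergence and rates. Section 5 concludes.

## 2 Model and Motivation

Let $A\in\mathbb R^{m\times n}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. Let $f:\mathbb R^n_+\to\mathbb R^n$ and $g:\mathbb R^p_+\to\mathbb R^p$ be continuous and monotone. With a multiplier $\lambda$ for the constraint $Ax+By=b$, the problem is to find $w^*\in\mathcal W$ such that

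$$(w-w^*)^TQ(w^*)\ge0,\qquad\forall w\in\mathcal W,\tag{1}$$

where

$$w:=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\qquad Q(w):=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix},\qquad\mathcal W:=\mathbb R^n_+\times\mathbb R^p_+\times\mathbb R^m.$$

As in [6], we assume throughout that the solution set $\mathcal W^*$ of (1) is nonempty. No Lipschitz or rank condition is imposed.

The second algorithm of [6] computes a direction $d$ and a number $\varphi$, and moves along $-d$. In a suitable norm, a step of length $\alpha$ reduces the squared distance to every solution by at least $\alpha(2\varphi-\alpha\|d\|^2)$. A chain of blockwise estimates in [6, Proposition 5.1] gives $\varphi\ge\frac14\|d\|^2$, and a second chain bounds $\varphi$ below by a residual. The first algorithm corresponds to $\alpha=1$, for which the constant $\frac14$ is insufficient, and it receives its own analysis there.

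We compute $2\varphi-\|d\|^2$ instead. The cross terms containing the errors cancel, and the term coupling $y$ and $\lambda$ completes a square. This one identity bounds the step size, controls the residual and justifies the unit step. Both chains of estimates, and the separate analysis of the first algorithm, then become unnecessary.

## 3 Preliminaries

### 3.1 Some Basic Definitions and Properties

For a symmetric positive definite matrix $M$, write $\|v\|_M:=(v^TMv)^{1/2}$. Fix $\mu\in\,]0,1[$, positive definite diagonal matrices $R\in\mathbb R^{n\times n}$ and $S\in\mathbb R^{p\times p}$, and a symmetric positive definite $H\in\mathbb R^{m\times m}$. Set

$$G:=\operatorname{diag}\big((1+\mu)R,\ (1+\mu)S+B^THB,\ H^{-1}\big).\tag{2}$$

The projection $P_{\mathcal W,G}$ onto $\mathcal W$ in the $G$-norm satisfies

$$\|P_{\mathcal W,G}(v)-w\|_G\le\|v-w\|_G,\qquad\forall w\in\mathcal W.\tag{3}$$

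The mapping $Q$ is continuous. Its coupling terms are skew-symmetric, so it is also monotone:

$$(w'-w)^TQ(w)\le(w'-w)^TQ(w'),\qquad\forall w,w'\in\mathcal W.\tag{4}$$

Following [6, Sect. 4.3], we measure the accuracy of a point $\bar w\in\mathcal W$ by

$$\operatorname{gap}(\bar w):=\sup\{(\bar w-w)^TQ(w)\mid w\in\mathcal W,\ \|w-\bar w\|_G\le1\}.$$

### 3.2 The LQP Term

Squares and quotients of vectors are taken componentwise. For positive vectors $u$ and $a$, the LQP term is

$$\ell(u,a):=(u-a)+\mu\,(a-a^2/u).$$

Since $a^2/u-a=(a-u)+(a-u)^2/u$, we have

$$-\ell(u,a)=(1+\mu)(a-u)+\mu\,(a-u)^2/u.\tag{5}$$

This equality underlies the usual LQP inequalities, which go back to [2]. It is all that the convergence proof needs to know about $\ell$.

The next fact is known [6, Lemma 3.1] and serves only to show that the algorithms can be run. We include a proof for completeness.

**Lemma 3.1** *Let $q:\mathbb R^l_+\to\mathbb R^l$ be continuous and monotone, let $P$ be positive definite and diagonal, and let $a\in\mathbb R^l_{++}$. Then $q(u)+P\ell(u,a)=0$ has exactly one solution $u\in\mathbb R^l_{++}$.*

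*Proof* For fixed $u\ge0$, the system $q(u)+P\ell(v,a)=0$ in $v>0$ reads

$$P_{ii}v_i^2+\big[q_i(u)-(1-\mu)P_{ii}a_i\big]v_i-\mu P_{ii}a_i^2=0,\qquad i=1,\dots,l.$$

It has a unique positive solution $v=v(u)$, continuous in $u$. For $L>0$, Brouwer's theorem on $\{u\ge0\mid\|u\|\le L\}$ gives a point $u=\theta v$ with $v=v(u)$ and $\theta=\min\{1,L/\|v\|\}$. Monotonicity gives $v^Tq(u)\ge v^Tq(0)$, so summing the equations yields

$$\|v\|_P^2\le v^T[(1-\mu)Pa-q(0)]+\mu\|a\|_P^2.$$

This bounds $\|v\|$ independently of $L$. For large $L$, therefore, $\theta=1$ and $u=v$ is a solution. It is unique because $q+P\ell(\cdot,a)$ is strictly monotone. □

## 4 The Two Algorithms

### 4.1 Algorithms 1 and 2

Both algorithms start from $w^0\in\mathbb R^n_{++}\times\mathbb R^p_{++}\times\mathbb R^m$. Given $w^k$, they use a point $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ with $\tilde x^k,\tilde y^k>0$ and an error $\xi^k=(\xi_x^k,\xi_y^k,0)$ such that

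$$\begin{aligned}
&f(\tilde x^k)-A^T[\lambda^k-H(A\tilde x^k+By^k-b)]+R\,\ell(\tilde x^k,x^k)+\xi_x^k=0,\\
&g(\tilde y^k)-B^T[\lambda^k-H(A\tilde x^k+B\tilde y^k-b)]+S\,\ell(\tilde y^k,y^k)+\xi_y^k=0,\\
&\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b).
\end{aligned}\tag{6}$$

Write $e^k=(e_x^k,e_y^k,e_\lambda^k):=w^k-\tilde w^k$ and $N_k:=\|e_x^k\|_R^2+\|e_y^k\|_S^2$, and define

$$d^k:=e^k-G^{-1}\xi^k,\qquad\varphi_k:=(e_\lambda^k)^TBe_y^k+(e^k)^TGd^k-\mu N_k.\tag{7}$$

**Algorithm 1** (summable errors [6])

*Step 0.* Choose $\nu_k\ge0$ with $E:=\sum_{k\ge0}\nu_k<\infty$. Repeat Steps 1–3 for $k=0,1,\dots$

*Step 1.* Let $\tilde w^k$ denote the solution of (6) with $\xi^k=0$.

*Step 2.* Find $x^{k+1},y^{k+1}>0$ with $\|x^{k+1}-\tilde x^k\|\le\nu_k$ and $\|y^{k+1}-\tilde y^k\|\le\nu_k$.

*Step 3.* Set $\lambda^{k+1}:=\lambda^k-H(Ax^{k+1}+By^{k+1}-b)$.

**Algorithm 2** (relative errors [6])

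*Step 0.* Choose $\nu,\sigma\in\,]0,1[$, $\gamma\in\,]0,2[$, and $R=rI$, $S=sI$ with $r,s>0$. Repeat Steps 1–3 for $k=0,1,\dots$

*Step 1.* Find $\tilde w^k$ and $\xi^k$ satisfying (6) and

$$\|\xi_x^k\|\le\nu r(1-\mu)\|e_x^k\|,\qquad\|\xi_y^k\|\le\nu s(1-\mu)\|e_y^k\|.\tag{8}$$

*Step 2.* Set $\alpha_k^*:=\varphi_k/\|d^k\|_G^2$ (with $\alpha_k^*:=1$ if $d^k=0$) and $\alpha_k:=\gamma\alpha_k^*$.

*Step 3.* Set $w^{k+1}:=(1-\sigma)w^k+\sigma P_{\mathcal W,G}(w^k-\alpha_kd^k)$.

*Remark 4.1* By Lemma 3.1, the equations in (6) can be solved in turn with $\xi^k=0$, a choice that satisfies (8). The vectors $x^k,y^k$ stay positive in Algorithm 2 because $\sigma<1$. Thus both algorithms are well defined. We omit the stopping tests, since the theorems concern the infinite sequences. The point $\tilde w^k$ of Algorithm 1 is called $w_*^{k+1}$ in [6].

To treat the algorithms together, *set $\sigma:=1$, $\alpha_k:=1$ and $\nu:=0$ in Algorithm 1*. In both cases define

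$$\hat w^k:=(1-\sigma)w^k+\sigma P_{\mathcal W,G}(w^k-\alpha_kd^k),\qquad\delta_k:=\|w^{k+1}-\hat w^k\|_G.\tag{9}$$

In Algorithm 2, $\delta_k=0$. In Algorithm 1, $d^k=e^k$, so $\hat w^k=\tilde w^k$, and Steps 2 and 3 give

$$\delta_k\le\rho\nu_k,\qquad\text{where }\ \rho:=\max_{\|u\|\le1,\ \|v\|\le1}\big\|\big(u,v,-H(Au+Bv)\big)\big\|_G.\tag{10}$$

Hence $\sum_k\delta_k<\infty$ in both cases.

Finally, as in [6], let $\bar w^k:=(\tilde x^k,\tilde y^k,\bar\lambda^k)\in\mathcal W$, where

$$\bar\lambda^k:=\lambda^k-H(A\tilde x^k+By^k-b)=\tilde\lambda^k-HBe_y^k.$$

The last block of $Gd^k$ is $H^{-1}e_\lambda^k$, so

$$w^k-\bar w^k=e^k+(0,0,HBe_y^k),\qquad\varphi_k=(w^k-\bar w^k)^TGd^k-\mu N_k.\tag{11}$$

### 4.2 A Key Lemma

**Lemma 4.1** *For either algorithm there is $c>0$ such that, for all $k\ge0$ and $w\in\mathcal W$,*

$$(\bar w^k-w)^TQ(\bar w^k)\le(w^k-w)^TGd^k-\varphi_k,\tag{12}$$

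$$2\varphi_k-\|d^k\|_G^2\ge c\|e^k\|_G^2.\tag{13}$$

*In particular, $\varphi_k\ge0$. In Algorithm 2, $\alpha_k^*\ge1/2$ and $\alpha_k^*\|d^k\|_G^2=\varphi_k$.*

*Proof* We drop the index $k$, except on $w^k$. Substituting (5) and $\tilde\lambda=\bar\lambda+HBe_y$ into (6) gives

$$Q(\bar w)=Ge-\xi+z=Gd+z,\qquad z:=\mu\big(R(e_x^2/\tilde x),\ S(e_y^2/\tilde y),\ 0\big).$$

Here $\bar w^Tz=\mu N$, and $w^Tz\ge0$ for $w\in\mathcal W$. Thus $(\bar w-w)^TQ(\bar w)\le(\bar w-w)^TGd+\mu N$, which is (12) by (11).

Next, $2e^TGd-\|d\|_G^2=\|e\|_G^2-\|e-d\|_G^2$, and $e-d=G^{-1}\xi$. Also, $\|e\|_G^2=(1+\mu)N+\|Be_y\|_H^2+\|e_\lambda\|_{H^{-1}}^2$ by (2). Therefore (7) gives the identity

$$2\varphi-\|d\|_G^2=(1-\mu)N+\|e_\lambda+HBe_y\|_{H^{-1}}^2-\|\xi\|_{G^{-1}}^2.\tag{14}$$

The error satisfies

$$\|\xi\|_{G^{-1}}^2\le\nu^2(1-\mu)N.\tag{15}$$

Indeed, $\xi=0$ in Algorithm 1. In Algorithm 2, (2) and (8) bound the left side by $\|\xi_x\|^2/r+\|\xi_y\|^2/s\le\nu^2(1-\mu)^2N$.

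The right side of (14) is thus at least $(1-\nu^2)(1-\mu)N+\|e_\lambda+HBe_y\|_{H^{-1}}^2$. This nonnegative quadratic form in $e$ does not depend on $k$ and vanishes only at $e=0$, which proves (13).

The claims about $\alpha_k^*$ follow at once if $d\ne0$. If $d=0$, then $\alpha_k^*=1$, and $0\le\varphi=-\mu N$ by (13) and (11), so $\varphi=0$. □

### 4.3 Convergence

Expanding a square now gives the inequality from which both convergence and the rates follow.

**Lemma 4.2** *For either algorithm there is $c'>0$ such that, for all $k\ge0$ and $w\in\mathcal W$,*

$$2\sigma\alpha_k(\bar w^k-w)^TQ(w)+c'\|e^k\|_G^2\le\|w^k-w\|_G^2-\|\hat w^k-w\|_G^2.\tag{16}$$

*Proof* Apply convexity of the squared norm and (3) to (9), and then use (12) and (4). Since $\alpha_k>0$, we obtain

$$\begin{aligned}
\|\hat w^k-w\|_G^2&\le(1-\sigma)\|w^k-w\|_G^2+\sigma\|w^k-w-\alpha_kd^k\|_G^2\\
&=\|w^k-w\|_G^2-2\sigma\alpha_k(w^k-w)^TGd^k+\sigma\alpha_k^2\|d^k\|_G^2\\
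&\le\|w^k-w\|_G^2-2\sigma\alpha_k(\bar w^k-w)^TQ(w)-\sigma\alpha_k\big(2\varphi_k-\alpha_k\|d^k\|_G^2\big).
\end{aligned}$$

By Lemma 4.1, the last subtracted term is at least $c\|e^k\|_G^2$ in Algorithm 1. In Algorithm 2 it equals $\sigma\gamma(2-\gamma)\alpha_k^*\varphi_k$, which is at least $\frac14\sigma\gamma(2-\gamma)c\|e^k\|_G^2$. □

**Theorem 4.1** ([6, Theorems 4.1 and 5.1]) *Let $f$ and $g$ be continuous and monotone, and let $\mathcal W^*\neq\emptyset$. For either algorithm, $\{w^k\}$ and $\{\bar w^k\}$ converge to the same point of $\mathcal W^*$.*

*Proof* Take any $w^*\in\mathcal W^*$, and put $a_k:=\|w^k-w^*\|_G$ and $\hat a_k:=\|\hat w^k-w^*\|_G$. By (1), (16) and the triangle inequality,

$$c'\|e^k\|_G^2\le a_k^2-\hat a_k^2,\qquad a_{k+1}-\delta_k\le\hat a_k\le a_k.$$

Hence $a_k+\sum_{i\ge k}\delta_i$ is nonincreasing. So $a_k$ converges, $\hat a_k$ has the same limit, and $e^k\to0$. By (15), (7) and (11), also $d^k\to0$ and $w^k-\bar w^k\to0$.

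The bounded sequence $\{w^k\}$ has a cluster point $w^\infty\in\mathcal W$. Passing to the limit in (12) along the corresponding subsequence, with $\varphi_k\ge0$, gives $(w^\infty-w)^TQ(w^\infty)\le0$ for all $w\in\mathcal W$. Thus $w^\infty\in\mathcal W^*$. For the choice $w^*=w^\infty$, the convergent sequence $\{a_k\}$ has a subsequence tending to zero, so $w^k\to w^\infty$ and $\bar w^k\to w^\infty$. □

### 4.4 Convergence Rate

**Theorem 4.2** ([6, Theorems 4.2 and 5.2]) *Under the assumptions of Theorem 4.1, let $t\ge0$ be an integer and set*

$$\bar w_t:=\frac{\sum_{k=0}^t\alpha_k\bar w^k}{\sum_{k=0}^t\alpha_k}\in\mathcal W.$$

*For every $w\in\mathcal W$, Algorithm 1 satisfies*

$$(\bar w_t-w)^TQ(w)\le\frac1{t+1}\Big(\frac12\|w^0-w\|_G^2+\rho\sum_{k=0}^t\nu_k\|w^{k+1}-w\|_G\Big),\tag{17}$$

*and Algorithm 2 satisfies*

$$(\bar w_t-w)^TQ(w)\le\frac{\|w^0-w\|_G^2}{2\sigma\gamma\Upsilon_t},\qquad\text{where }\ \Upsilon_t:=\sum_{k=0}^t\alpha_k^*\ge\frac{t+1}2.\tag{18}$$

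*In both cases, $\operatorname{gap}(\bar w_t)=O(1/t)$.*

*Proof* The inequality $\|u\|_G^2-\|v\|_G^2\le2u^TG(u-v)\le2\|u\|_G\|u-v\|_G$ gives

$$\|w^{k+1}-w\|_G^2-\|\hat w^k-w\|_G^2\le2\delta_k\|w^{k+1}-w\|_G.$$

Insert this into (16) and sum over $k=0,\dots,t$:

$$2\sigma\Big(\sum_{k=0}^t\alpha_k\Big)(\bar w_t-w)^TQ(w)\le\|w^0-w\|_G^2+2\sum_{k=0}^t\delta_k\|w^{k+1}-w\|_G.$$

With $\sigma=\alpha_k=1$ and (10), this is (17). With $\alpha_k=\gamma\alpha_k^*$, $\delta_k=0$ and $\alpha_k^*\ge1/2$, it is (18).

By Theorem 4.1, some $D$ bounds all $\|w^k\|_G$ and $\|\bar w^k\|_G$, and hence all $\|\bar w_t\|_G$. If $\|w-\bar w_t\|_G\le1$, then $\|w^k-w\|_G\le2D+1$ for every $k$. Therefore $\operatorname{gap}(\bar w_t)$ is at most

$$\frac{(2D+1)(2D+1+2\rho E)}{2(t+1)}\quad\text{for Algorithm 1},\qquad\frac{(2D+1)^2}{\sigma\gamma(t+1)}\quad\text{for Algorithm 2}.\qquad\square$$

*Remark 4.2* The averages $\bar w_t$ are those of [6], and (17) and (18) are its estimates (40) and (76). The bound $\Upsilon_t\ge(t+1)/2$ is twice the one supplied by [6, Corollary 5.1]. If the gap is defined with the Euclidean unit ball, as in [6, (13)], replace $2D+1$ by $2D+\|G\|^{1/2}$.

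*Remark 4.3* Inequality (12) and the expansion in Lemma 4.2 correspond to [6, Lemma 5.1], with (5) used in place of the LQP inequalities quoted there. The main saving comes from (14). For Algorithm 2, it replaces the estimates of [6, Proposition 5.1 and Corollary 5.2]. For Algorithm 1, it removes the need for [6, Lemmas 3.2 and 4.2]. In addition, comparing the limits of $a_k$ and $\hat a_k$ avoids the perturbed recursion for squared distances in [6, Theorem 3.1 and Lemma 4.3].

## 5 Conclusions

Both inexact methods of [6] move along a direction given by the same formula. The first takes a unit step up to a summable perturbation, and the second takes a computed step followed by projection and averaging. Identity (14) justifies both step lengths. For continuous monotone operators and a nonempty solution set, global convergence and the ergodic $O(1/t)$ bounds of both methods then follow from the single inequality (16), over the full parameter ranges of [6].

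## References

1. Glowinski, R., Marrocco, A.: Sur l'approximation par éléments finis d'ordre un et la résolution par pénalisation-dualité d'une classe de problèmes de Dirichlet non linéaires. Rev. Fr. Autom. Inform. Rech. Opér., Anal. Numér. **9**(2), 41–76 (1975)
2. Auslender, A., Teboulle, M., Ben-Tiba, S.: A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. **12**, 31–40 (1999)
3. Auslender, A., Teboulle, M.: Entropic proximal decomposition methods for convex programs and variational inequalities. Math. Program. **91**(1), 33–47 (2001)
4. Yuan, X.M., Li, M.: An LQP-based decomposition method for solving a class of variational inequalities. SIAM J. Optim. **21**(4), 1309–1318 (2011)
5. Tao, M., Yuan, X.M.: On the $O(1/t)$ convergence rate of alternating direction method with logarithmic-quadratic proximal regularization. SIAM J. Optim. **22**(4), 1431–1448 (2012)
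6. Li, M., Liao, L.-Z., Yuan, X.M.: Inexact alternating direction methods of multipliers with logarithmic–quadratic proximal regularization. J. Optim. Theory Appl. **159**(2), 412–436 (2013)
7. Li, M., Li, X.X., Yuan, X.M.: Convergence analysis of the generalized alternating direction method of multipliers with logarithmic–quadratic proximal regularization. J. Optim. Theory Appl. **164**(1), 218–233 (2015)
8. Chen, C.H., Li, M., Yuan, X.M.: Further study on the convergence rate of alternating direction method of multipliers with logarithmic-quadratic proximal regularization. J. Optim. Theory Appl. **166**, 906–929 (2015)
9. Bai, J., Ma, Y., Sun, H., Zhang, M.: Iteration complexity analysis of a partial LQP-based alternating direction method of multipliers. arXiv:2103.16752 (2021)
10. Lu, H., Yang, J.: On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM. arXiv:2305.02165 (2023)
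11. Adona, V.A., Gonçalves, M.L.N., Melo, J.G.: A partially inexact alternating direction method of multipliers and its iteration-complexity analysis. arXiv:1805.07336 (2018)
12. Solodov, M.V., Svaiter, B.F.: A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. **7**, 323–345 (1999)
13. Solodov, M.V., Svaiter, B.F.: A unified framework for some inexact proximal point algorithms. Numer. Funct. Anal. Optim. **22**, 1013–1035 (2001)
14. He, B.S., Liao, L.-Z., Qian, M.J.: Alternating projection based prediction-correction methods for structured variational inequalities. J. Comput. Math. **24**(6), 693–710 (2006)
15. He, B.S., Yuan, X.M.: On construction of splitting contraction algorithms in a prediction-correction framework for separable convex optimization. arXiv:2204.11522 (2022)
16. Combettes, P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: Butnariu, D., Censor, Y., Reich, S. (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115–152. Elsevier, Amsterdam (2001)
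17. He, B.S., Yuan, X.M.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**(2), 700–709 (2012)
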